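# On Zero-Initialized Attention: Identifiability and Sharp Rates at Every Prompt Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-initialized attention adapts a frozen transformer through learnable prompts and a scalar gating factor. Diep et al. (2025) state that least squares recovers both at the rate $\sqrt{\log(n)/n}$, for a fixed truth and a fixed prompt length. We show that this statement needs a further hypothesis, because a convolution power of the prompt measure can be exchanged for a smaller gate. We classify all such ambiguities. For almost every truth, a modified least-squares estimator then attains the rate $n^{-1/2}$ in a stronger loss, with a constant independent of the fitted prompt length $k$, which may be infinite.

We also study the local minimax risk of the gate when the true prompts may be arbitrarily many and arbitrarily close. In the worst case it is $n^{-1/2}\exp(\Theta(\min\{k,\log n/\log\log n\}))$ up to a constant factor, and for long prompts we find the exact constant in the exponent. Normalizing the prompts reduces the dependence on $k$ from exponential to polynomial.

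## 1. Introduction

The LLaMA-Adapter (Zhang et al., 2024) applies a separate softmax to its prompt tokens and multiplies their contribution by a learnable factor $\tanh(\alpha)$. Diep et al. (2025) write this layer as a mixture of experts (MoE) and analyze it as a regression model. Their Theorem 4.2 asserts that an over-specified least-squares fit has error $\mathcal O_P(\sqrt{\log(n)/n})$, both for $\alpha$ and for the prompts in a Voronoi loss.

The constant in that bound depends on the truth and on the prompt length in an unspecified way, and no lower bound accompanies it. Moreover, the parameters need not be identifiable. We address these questions through one observation. The prompt branch is a multiple of the logarithmic derivative of a Laplace transform, so its residues at complex poles are integer multiples of $\tanh(\alpha)$.

**Contribution.**

**(i)** We describe all parameters that share a regression function (Proposition 3.1). This gives a counterexample to the earlier theorem as stated, and the condition that repairs it.

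**(ii)** We prove an $n^{-1/2}$ bound in expectation, in a stronger loss, with one constant for all prompt lengths (Theorem 4.2). If the prompt set excludes the origin, the bound is also uniform down to a zero gate.

**(iii)** We determine the local minimax rate of the gate, with a sharp exponent for long prompts (Theorem 4.3).

**(iv)** We prove that normalized non-linear prompts have a strictly better worst-case rate than linear prompts when prompts are long (Theorem 4.4). The earlier analysis gave the same rate for linear and non-linear prompts.

**Organization.** Section 2 discusses earlier work, Section 3 treats identifiability, and Section 4 gives the rates. Section 5 lists limitations. All proofs are in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\langle p,z\rangle=\sum_ip_iz_i$, also for complex $z$. The Wasserstein distance of order one is $W_1$, and $\ell_n:=\log n/\log\log n$. Positive constants $c,C$ may change between occurrences. They may depend on the fixed ingredients of the model, but never on $n$ or $k$.

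## 2. Related Work

**Attention as a mixture of experts.** Le et al. (2024) use the MoE representation to study prefix tuning, and V. Nguyen et al. (2026) use it for gated multi-head attention. Like Diep et al. (2025), they obtain pointwise upper bounds with logarithmic factors, in losses modeled on Manole and Ho (2022). Yan et al. (2026) track the weight of a single adapter expert, with rates that are optimal up to logarithms. We know of no earlier minimax result for the gate of zero-initialized attention.

**Finite mixtures.** Uniform rates for a bounded number of components are due to Heinrich and Kahn (2018), Wu and Yang (2020), Doss et al. (2023) and D. Le et al. (2026). The closest precedent for Theorem 4.2 is Zhang and Volgushev (2026). They prove parametric rates for the nonparametric maximum likelihood estimator in Gaussian and Poisson mixtures with a finitely supported truth. Those models have no analogue of the gate. We borrow nonnegative test polynomials from the method of moments (Lindsay, 1989; Wu and Yang, 2020). Removing logarithms by controlling normalized differences is also an established idea (Gassiat and van Handel, 2014).

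**Analytic continuation.** Fefferman (1994) identified neural networks from their complex singularities, and zeros of the softmax normalizer appear in the identifiability study of Konda (2026). Our quantitative bounds use polynomial extrapolation, as do Demanet and Townsend (2019) and Batenkov et al. (2019). Our lower bound splits a signed measure into two hypotheses, a standard device in moment matching.

## 3. Zero-initialized Attention meets Convolution Powers

**The model.** With prompts $p_j\in\Theta\subset\mathbb R^d$, biases $b_j$ and gate $\alpha\in\Omega$, the regression function of Diep et al. (2025) is
$$
f_{G,\alpha}(X)=f^0(X)+\tanh(\alpha)\sum_j\frac{\exp(\langle \bar Bp_j,X\rangle+b_j)}{\sum_l\exp(\langle \bar Bp_l,X\rangle+b_l)}\,\bar Cp_j ,\qquad G=\sum_je^{b_j}\delta_{p_j}.
$$
The pre-trained part $f^0$ and the matrices $\bar B\in\mathbb R^{d\times d}$, $\bar C\in\mathbb R^{d'\times d}$ are known. A common shift of the biases has no effect, so we normalize $G$ to have mass one.

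Let $\mathcal G_k$ be the set of probability measures on $\Theta$ with at most $k$ support points, and let $\mathcal G_\infty$ contain all probability measures on $\Theta$. Throughout, $t=\tanh\alpha$, with matching subscripts and accents. Define
$$
Z_G(z)=\int e^{\langle p,z\rangle}dG(p)\quad(z\in\mathbb C^d),\qquad K_G=\log Z_G,\qquad F_{G,t}=t\,\frac{\nabla Z_G}{Z_G}.
$$
Then $f_{G,\alpha}(X)=f^0(X)+\bar CF_{G,t}(\bar B^\top X)$.

**Assumptions.**

- **(A.1)** $\Theta$ is compact and $\Omega=[-\bar\alpha,\bar\alpha]$.
- **(A.2)** $\bar B$ and $\bar C$ are injective.
- **(A.3)** The law $\mu$ of $\bar B^\top X$ is supported on a convex body $\mathcal X$, on which it has a density bounded away from zero.

We abbreviate $\|\cdot\|_2=\|\cdot\|_{L^2(\mu)}$ and $\|\cdot\|_{C^j}=\|\cdot\|_{C^j(\mathcal X)}$. In this section and Section 4.1, (A.3) can be weakened: it suffices that $\mu$ is supported in $\mathcal X$ and is not singular with respect to Lebesgue measure.

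Assumption (A.2) is necessary for recovering interior parameters from an over-specified fit. If $\bar Cv=0$, all prompts can be translated by $v$. If $\bar Bv=0$, a prompt $p$ can be split equally into $p\pm v$. We also need at least two true prompts, since a single prompt reveals only the product $tp$.

**A counterexample.** These conditions are not sufficient. Since $Z_{G*G}=Z_G^2$, we have $F_{G,t}=F_{G*G,t/2}$. For example, take $d=d'=1$, $\Theta=[0,5]$ and
$$
(G,t)=\left(\tfrac12\delta_1+\tfrac12\delta_2,\ \tfrac12\right),\qquad (G',t')=\left(\tfrac14\delta_2+\tfrac12\delta_3+\tfrac14\delta_4,\ \tfrac14\right).
$$
A fit with four prompts over-specifies both truths, and both generate the same data. No estimator of the gate is consistent at both. Hence Theorem 4.2 of Diep et al. (2025) fails as stated. The faulty step is the claim that equal regression functions have equally many prompts.

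**All equivalent parameters.** If $sK_G=K_H$ on $\mathbb R^d$ for some probability measure $H$, we write $H=G^{(s)}$. Set
$$
\mathcal S_k(G)=\{s>0:\ G^{(s)}\text{ exists and belongs to }\mathcal G_k\}.
$$
We call $G$ *primitive* if $\mathcal S_\infty(G)\subset[1,\infty)$.

**Proposition 3.1.** *Let $G_*$ have $L$ atoms, $2\le L<\infty$.*

*(a) For real $t,t_*$ with $t_*\ne0$ and $G\in\mathcal G_k$, we have $F_{G,t}=F_{G_*,t_*}$ $\mu$-a.e. if and only if $(G,t)=(G_*^{(s)},t_*/s)$ for some $s\in\mathcal S_k(G_*)$.*

*(b) $\mathcal S_\infty(G_*)$ is a finite set of rationals. Each $G_*^{(s)}$ has finite support with at least two points.*

*(c) If no atom of $G_*$ is the midpoint of two others, then $G_*$ is primitive.*

*(d) For Lebesgue-almost all prompts and biases, $\mathcal S_k(G_*)$ consists of the positive integers $m$ such that $\binom{L+m-1}{m}\le k$ and the $m$-fold convolution of $G_*$ is supported in $\Theta$.*

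Thus, when $\Theta$ is large enough, a generic truth with a nonzero gate is identifiable exactly when $k<L(L+1)/2$. Beyond this threshold, a primitive truth is still distinguished by having the largest $|t|$ among its equivalents.

## 4. Convergence Analysis

### 4.1. Linear Prompts at a Fixed Truth

**Problem setting.** We observe $n$ independent pairs with $Y_i=f_{G_*,\alpha_*}(X_i)+\varepsilon_i$, where $G_*\in\mathcal G_k$. The noise $\varepsilon_i\sim\mathcal N(0,\varsigma^2I_{d'})$ is independent of $X_i$, and $\varsigma>0$.

**Estimators.** Let $(\widehat G_n,\widehat\alpha_n)$ be a measurable minimizer over $\mathcal G_k\times\Omega$ of
$$
\frac1n\sum_{i=1}^n\|Y_i-f_{G,\alpha}(X_i)\|^2-\lambda|\tanh\alpha|^{1/2}. \tag{1}
$$
The choice $\lambda=0$ gives *least squares*. The choice $\lambda=n^{-3/4}$ gives the *gate-rewarded estimator*, which prefers the largest of several equivalent gates.

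We use only that (1) is no larger at the estimator than at the truth. The upper bounds therefore also cover minimization over any subclass containing the truth, such as one with bounded biases.

**Proposition 4.1.** *Suppose that $A\ge1$ and that every $h=F_{G,t}-F_{G_*,t_*}$ with $(G,\alpha)\in\mathcal G_k\times\Omega$ satisfies*
$$
\|h\|_{C^d}\le A(\|h\|_2+n^{-1/2}). \tag{2}
$$
*Then there is a random variable $\xi\ge n^{-1/2}$ with $\mathbb E\xi^8\le CA^8/n^4$ such that, with probability at least $1-CA^4/n$,*
$$
c\,\|F_{\widehat G_n,\widehat t_n}-F_{G_*,t_*}\|_2^2\le\xi^2+\lambda\big(|\widehat t_n|^{1/2}-|t_*|^{1/2}\big). \tag{3}
$$
*The constants do not depend on $A$ or on the truth.*

**Voronoi loss.** For $H=\sum_jw_j\delta_{q_j}$, partition $\Theta$ into the Voronoi cells $\mathcal C_j$ of the points $q_j$, breaking ties by index. For $G\in\mathcal G_\infty$, put
$$
\mathcal D_+(G,H)=\sum_j\left(|G(\mathcal C_j)-w_j|+\Big\|\int_{\mathcal C_j}(p-q_j)\,dG\Big\|+\int_{\mathcal C_j}\|p-q_j\|^2dG\right).
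$$
The loss $\mathcal D$ of Diep et al. (2025) keeps the second term only for cells with one fitted prompt, and the third only for cells with several. Hence $\mathcal D\le\mathcal D_+$.

**Theorem 4.2.** *Let $G_*$ have $L$ atoms, $2\le L<\infty$. Let $\Omega_*\subset\Omega$ be compact, and assume that $0\notin\Omega_*$ or $0\notin\Theta$. There is a constant $C$ such that the following hold for all $n\geq 1$, all $L\le k\le\infty$ and all $\alpha_*\in\Omega_*$.*

*(a) Least squares satisfies*
$$
\mathbb E\min_{s\in\mathcal S_k(G_*)}\Big\{|\widehat t_n-t_*/s|+|t_*|\,\mathcal D_+(\widehat G_n,G_*^{(s)})\Big\}\le \frac C{\sqrt n}.
$$

*(b) If $G_*$ is primitive, the gate-rewarded estimator satisfies*
$$
\mathbb E\Big[|\widehat\alpha_n-\alpha_*|+|\alpha_*|\,\mathcal D_+(\widehat G_n,G_*)\Big]\le\frac C{\sqrt n}. \tag{4}
$$
*Least squares satisfies (4) whenever $\mathcal S_k(G_*)=\{1\}$.*

The proof is in Appendix A.1. For a fixed nonzero gate, the weighted average of the fitted prompts in each cell converges at the rate $n^{-1/2}$. The loss $\mathcal D$ gave only $(\log(n)/n)^{1/4}$ in over-fitted cells. The condition on the origin is needed because $F_{\delta_0,t}=0$ for every $t$.

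Neither order in (4) can be improved. Shifting the gate by $cn^{-1/2}$ changes $F$ by $\mathcal O(n^{-1/2})$. So does moving mass $c\min\{1,1/(|\alpha_*|\sqrt n)\}$ between two prompts. By the two-point bound in Appendix A, neither change can be detected reliably.

### 4.2. Minimax Rate of the Gating Factor

We now let the truth vary. Fix $(G_0,\alpha_0)$ and define
$$
\mathcal R_n(k,\rho)=\inf_{\widetilde\alpha_n}\ \sup\Big\{\mathbb E|\widetilde\alpha_n-\alpha_*|:\ (G_*,\alpha_*)\in\mathcal G_k\times\Omega,\ W_1(G_*,G_0)\le\rho,\ |\alpha_*-\alpha_0|\le\rho\Big\}.
$$
The radius $\rho$ does not shrink with $n$. The true prompts need not be separated, and their weights need not be bounded below.

The answer involves the Siciak extremal function of $\mathcal X$,
$$
V(z)=\sup\big\{m^{-1}\log|P(z)|:\ m\ge1,\ P\text{ a polynomial},\ \deg P\le m,\ \textstyle\sup_{\mathcal X}|P|\le1\big\}.
$$
We measure the distance from the inputs to the nearest complex zero by
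$$
\gamma=\min\{V(z):\ z\in\mathbb C^d,\ Z_{G_0}(z)=0\}.
$$

**Theorem 4.3.** *Let $\Theta$ have nonempty interior, let $G_0$ be primitive with $2\le L<\infty$ atoms, and let $\alpha_0\in\Omega\setminus\{0\}$. Then $0<\gamma<\infty$. For every $\eta>0$ there is $\rho_0>0$ such that, for $0<\rho\le\rho_0$ and $n\ge n_0(\eta,\rho)$, the following hold.*

*(a) For all $L\le k\le\infty$,*
$$\sqrt n\,\mathcal R_n(k,\rho)\le\exp(C\min\{k,\ell_n\}).$$

*(b) Suppose the atoms of $G_0$ lie on a line through the origin that meets the interior of $\Theta$, as is automatic when $d=1$. Then for all $L\le k\le\infty$,*
$$\sqrt n\,\mathcal R_n(k,\rho)\ge c\exp(c\min\{k,\ell_n\}).$$

*(c) For all $(\log n)^d\le k\le\infty$, with no collinearity assumption,*
$$
e^{(\gamma/2-\eta)\ell_n}\le\sqrt n\,\mathcal R_n(k,\rho)\le e^{(\gamma/2+\eta)\ell_n}.
$$

*The gate-rewarded estimator attains both upper bounds without knowledge of $G_0$, $\alpha_0$ or $\rho$.*

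The proof is in Appendix A.2. For example, take $\mathcal X=[-1,1]$ and two equally weighted prompts at distance $\Delta$. The nearest zeros are $\pm i\pi/\Delta$, so $\gamma=\operatorname{arsinh}(\pi/\Delta)$.

For fixed $k$, the gate is estimable at the rate $n^{-1/2}$ uniformly, even when prompts collide. For unrestricted $k$ the rate is still $n^{-1/2+o(1)}$, but the extra factor exceeds every power of $\log n$. In particular, no estimator attains $\sqrt{\log(n)/n}$ uniformly over long prompts.

### 4.3. A Strict Benefit of Non-Linear Prompts

**Problem setting.** Replace each prompt $p$ by $\sigma(p)$, where $\sigma:\Theta\to\mathbb R^d$ is continuous. The regression function becomes $f_{\sigma_\#G,\alpha}$, where $\sigma_\#G$ is the image measure, and we use this function in (1). Primitivity now refers to the prompt set $\sigma(\Theta)$.

**Theorem 4.4.** *(a) Suppose that $\|\sigma(p)-\sigma(p')\|\ge c\|p-p'\|$ on $\Theta$, that $\sigma_\#G_*$ is primitive with $2\le L<\infty$ atoms, and that $\alpha_*\ne0$. For every finite $k\ge L$, the gate-rewarded estimator satisfies*
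$$\mathbb E\big[|\widehat\alpha_n-\alpha_*|+\mathcal D(\widehat G_n,G_*)\big]\le C/\sqrt n.$$

*(b) Suppose that $\|\sigma(p)\|=r_0>0$ on $\Theta$. For all large $n$ and all $1\le k\le\infty$, least squares satisfies*
$$
\sup_{(G_*,\alpha_*)\in\mathcal G_k\times\Omega}\mathbb E\,\big||\widehat\alpha_n|-|\alpha_*|\big|\le\frac{C\min\{k,\ell_n\}^{6d}}{\sqrt n}.
$$

The proof is in Appendix A.3. The lower bounds of Theorem 4.3 use gates of equal sign, so they also apply to $|\alpha_*|$. Normalization therefore turns an unavoidable exponential factor into a polynomial one.

## 5. Conclusion and Limitations

The complex zeros of $Z_G$ govern both the identifiability and the estimation of the gate. Fitting too many prompts does not change the rate once the largest equivalent gate is selected. A truth with many prompts is harder, by the factor in Theorem 4.3.

Our constants depend on the dimension and on the reference measure. The exponents in Theorem 4.3(a) and (b) match only up to constants, and part (b) concerns collinear centers. Assumption (A.2) excludes a single low-rank head, whose prompts are not identifiable. Finally, we analyze global minimizers, not training algorithms, and we report no experiments.

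## References

- Batenkov, D., Demanet, L., Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. arXiv:1806.09749.
- Demanet, L., Townsend, A. (2019). Stable extrapolation of analytic functions. arXiv:1605.09601.
- Diep, N. T., et al. (2025). On zero-initialized attention: Optimal prompt and gating factor estimation. *ICML*. arXiv:2502.03029.
- Doss, N., Wu, Y., Yang, P., Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51.
- Fefferman, C. (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10.
- Gassiat, E., van Handel, R. (2014). The local geometry of finite mixtures. *Trans. Amer. Math. Soc.* 366.
- Heinrich, P., Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.
- Klimek, M. (1991). *Pluripotential Theory*. Oxford.
- Konda, P. V. (2026). Identifiability of LLaMA-style decoders. arXiv:2612.02679.
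- Le, D., et al. (2026). Characterizing heterogeneous rates in finite mixture estimation via partial optimal transport. arXiv:2609.16622.
- Le, M., et al. (2024). Revisiting prefix-tuning: Statistical benefits of reparameterization among prompts. arXiv:2410.02200.
- Levenberg, N. (2006). Approximation in $\mathbb C^N$. *Surv. Approx. Theory* 2.
- Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. *Ann. Statist.* 17.
- Manole, T., Ho, N. (2022). Refined convergence rates for maximum likelihood estimation under finite mixture models. *ICML*.
- Nazarov, F. L. (1994). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.* 5.
- Nguyen, V., et al. (2026). A statistical theory of gated attention through the lens of hierarchical mixture of experts. arXiv:2602.01468.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
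- Wilhelmsen, D. R. (1974). A Markov inequality in several dimensions. *J. Approx. Theory* 11.
- Wu, Y., Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.
- Yan, F., et al. (2026). Improving minimax estimation rates for contaminated mixture of multinomial logistic experts via expert heterogeneity. arXiv:2602.00939.
- Zhang, R., et al. (2024). LLaMA-Adapter: Efficient fine-tuning of large language models with zero-initialized attention. *ICLR*.
- Zhang, Y., Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.

## A. Proofs

Propositions 3.1 and 4.1 are proved in A.4 and A.5, independently of the theorems. Put $R=\max_{p\in\Theta}\|p\|$. We use the following facts repeatedly.

- $\mathcal G_\infty$ is weakly compact, and weak convergence of $G$ implies locally uniform convergence of $Z_G$ and its derivatives.
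- On $\mathcal X$, the derivatives of $Z_G$ and $1/Z_G$ of any fixed order are bounded uniformly in $G$.
- A real-analytic function on $\mathbb R^d$ that vanishes $\mu$-a.e. vanishes identically.
- The map $\tanh$ is bi-Lipschitz on $\Omega$, so we may work with $t$ in place of $\alpha$.

**Existence of zeros.** Let $H$ have finite support with at least two points, and let $v\in\mathbb R^d$ be such that $\langle v,\cdot\rangle$ separates them. Then $\psi(w)=Z_H(wv)$ has a complex zero. Otherwise Hadamard's theorem would give $\psi(w)=e^{a+bw}$, whereas $(\log\psi)''(0)$ is a positive variance.

**Two-point bound.** If two parameter values satisfy $\|F-F'\|_2\le Cn^{-1/2}$, their sample laws have bounded Kullback–Leibler divergence. For a real parameter with respective values $\vartheta,\vartheta'$, every estimator then has mean absolute error at least $c|\vartheta-\vartheta'|$ at one of the two (Tsybakov, 2009, Theorem 2.2).

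### A.1. Proof of Theorem 4.2

**Lemma A.1.** *Let $H=\sum_jw_j\delta_{q_j}$. There are finitely many polynomials $Q_l$ such that, for all $G\in\mathcal G_\infty$,*
$$
|Z_G(z)-Z_H(z)|\le(1+\|z\|)^2e^{R\|z\|}\mathcal D_+(G,H), \tag{5}
$$
$$
\mathcal D_+(G,H)\le C\sum_l\Big|\int Q_l\,d(G-H)\Big|. \tag{6}
$$

*Proof.* Let $S=\sum_j\int_{\mathcal C_j}\|p-q_j\|^2dG$. For smooth $Q$, Taylor's formula on each cell gives
$$
\int Q\,d(G-H)=\sum_j\Big[Q(q_j)(G(\mathcal C_j)-w_j)+\Big\langle\nabla Q(q_j),\int_{\mathcal C_j}(p-q_j)dG\Big\rangle\Big]+E,
$$
where $|E|\le S\sup_{\|p\|\le R}\|\nabla^2Q(p)\|$. Taking $Q(p)=e^{\langle p,z\rangle}$ proves (5).

On $\mathcal C_j$ we have $\|p-q_i\|\ge\|q_i-q_j\|/2$. Hence $Q_1=\prod_j\|p-q_j\|^2$ satisfies $S\le C\int Q_1\,d(G-H)$. By Hermite interpolation, the values and gradients of a polynomial at the $q_j$ can be prescribed freely. Setting one of these coordinates to one and the rest to zero isolates each remaining term of $\mathcal D_+$, up to an error $CS$. This proves (6). ∎

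Define
$$\Delta_k=\min_{s\in\mathcal S_k(G_*)}\{|t-t_*/s|+|t_*|\mathcal D_+(G,G_*^{(s)})\},\qquad h=F_{G,t}-F_{G_*,t_*}.$$
We claim that
$$
c\|h\|_{C^d}\le\Delta_k\le C\|h\|_2\qquad\text{for }G\in\mathcal G_k,\ \alpha\in\Omega,\ \alpha_*\in\Omega_*. \tag{7}
$$
For $H=G_*^{(s)}$ we have the identity
$$
h=(t-t_*/s)\nabla K_G+\frac{t_*}{s}\,\frac{Z_H}{Z_G}\,\nabla\Big(\frac{Z_G-Z_H}{Z_H}\Big). \tag{8}
$$
The first inequality in (7) follows from (8), (5) and Cauchy's estimates.

For the second, it suffices to treat $k=\infty$. Indeed, if $s\in\mathcal S_\infty\setminus\mathcal S_k$ and $G\in\mathcal G_k$, some cell of $G_*^{(s)}$ has no $G$-mass. Then $\mathcal D_+(G,G_*^{(s)})\ge c$, so the term indexed by $1$ is at most $C$ times the term indexed by $s$. Since $\mathcal S_\infty$ is finite, $\Delta_k\le C\Delta_\infty$.

**Global part.** Suppose that $\|h_i\|_2/\Delta_{\infty,i}\to0$ along a sequence $(G_i,t_i,t_{*,i})$. Both quantities are homogeneous in $(t,t_*)$, so we rescale to $t_i^2+t_{*,i}^2=1$. Then $\|h_i\|_2\to0$. A subsequence converges to some $(H,t,t_*)$ with $F_{H,t}=F_{G_*,t_*}$.

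The limit $t_*$ is nonzero. This is immediate if $0\notin\Omega_*$. If instead $0\notin\Theta$, then $t_*=0$ would force $\nabla K_H=0$ and $H=\delta_0$, which is impossible. Proposition 3.1 now gives $H=G_*^{(s)}$ for some $s$.

**Local part.** For this $s$, put
$$
\delta_i=|t_i-t_{*,i}/s|+|t_{*,i}|\mathcal D_+(G_i,H),\qquad\tau_i=\frac{t_i-t_{*,i}/s}{\delta_i},\qquad g_i=\frac{t_{*,i}(Z_{G_i}-Z_H)}{\delta_i}.
$$
By (5) and Montel's theorem, a further subsequence has $\tau_i\to\tau$ and $g_i\to g$ locally uniformly, with $g$ entire. Since $\delta_i\ge\Delta_{\infty,i}$, dividing (8) by $\delta_i$ and passing to the limit gives
$$
\tau\,\nabla Z_H/Z_H+s^{-1}\nabla(g/Z_H)=0\quad\text{on }\mathbb R^d .
$$
Choose $v\in\mathbb R^d$ such that $\psi(w)=Z_H(wv)$ has a zero, of order $N\ge1$ say. Restriction to this line yields the meromorphic identity
$$\tau\psi'/\psi+s^{-1}\big(g(wv)/\psi(w)\big)'=0.$$
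A derivative has no residue, so $\tau N=0$ and $\tau=0$. Thus $g/Z_H$ is constant, and $g(0)=0$ gives $g=0$.

All derivatives of $g_i$ at the origin therefore tend to zero. Equivalently, $t_{*,i}\delta_i^{-1}\int Q\,d(G_i-H)\to0$ for every polynomial $Q$. By (6),
$$1=|\tau_i|+|t_{*,i}|\mathcal D_+(G_i,H)/\delta_i\to0.$$
This contradiction proves (7).

**Risk bounds.** By (7), Proposition 4.1 applies with a constant $A$. All losses are bounded, so its exceptional event contributes $\mathcal O(1/n)$. Work on the event (3), and let $\epsilon$ be the value of $\|h\|_2$ at the estimator.

If $\lambda=0$, then $\epsilon\le C\xi$. With (7), this proves (a) and the last sentence of (b).

Now let $\lambda=n^{-3/4}$, so that $\lambda\le\xi^{3/2}$, and let $s$ attain $\Delta_k$ at the estimator. Primitivity gives $s\ge1$, and (7) gives $|\widehat t_n|^{1/2}\le s^{-1/2}|t_*|^{1/2}+C\epsilon^{1/2}$. Hence
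$$
c\epsilon^2+\lambda(1-s^{-1/2})|t_*|^{1/2}\le\xi^2+C\xi^{3/2}\epsilon^{1/2}.
$$
It follows that $\epsilon\le C\xi$. If $s=1$, the loss in (4) is at most $C\xi$.

If $s>1$, finiteness of $\mathcal S_\infty$ and the last display give $|t_*|\le Cn^{3/2}\xi^4$. The loss is then at most $C(\epsilon+|t_*|)$. In both cases it is at most $C(\xi+n^{3/2}\xi^4)$, whose expectation is $\mathcal O(n^{-1/2})$. ∎

### A.2. Proof of Theorem 4.3

We use three classical results.

- **Markov's inequality** (Wilhelmsen, 1974). If $\deg P\le m$, then $\sup_{\mathcal X}\|\nabla P\|\le Cm^2\sup_{\mathcal X}|P|$.
- **The Bernstein–Walsh–Siciak theorem** (Klimek, 1991, Chapter 5; Levenberg, 2006, Section 5). For a convex body $\mathcal X\subset\mathbb R^d$, the function $V$ is continuous, vanishes exactly on $\mathcal X$, and tends to infinity. If $\phi$ is holomorphic on $\{V<b\}$ and $0<b'<b$, there are polynomials $P_m$ of degree at most $m$ with $\sup_{\mathcal X}|\phi-P_m|\le Ce^{-b'm}$.
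- **The Turán–Nazarov inequality** (Nazarov, 1994). Let $u(y)=\sum_{j=1}^Nc_je^{a_jy}$ with $c_j,a_j\in\mathbb C$, and let $0<\theta\le1$. For an absolute constant $C_0$,
$$\sup_{[0,1]}|u|\le e^{\max_j|\operatorname{Re}a_j|}(C_0/\theta)^{N-1}\sup_{[0,\theta]}|u|.$$

Since $Z_{G_0}$ has complex zeros but no real ones, the minimum defining $\gamma$ is attained and lies in $(0,\infty)$.

**Step 1 – Extrapolation.** Write $M_g(r)=\sup\{|g(z)|:z\in\mathbb C^d,\ \|z\|\le r\}$.

**Lemma A.2.** *Fix $r$ with $\mathcal X\subset\{\|z\|\le r/2\}$. The following hold for entire $g$, with constants depending on $r$.*

*(i) For all integers $m\ge1$ and all $r'\ge2r$,*
$$
\|g\|_{C^d}+\sup_{\|z\|\le r}e^{-mV(z)}|g(z)|\le Cm^{3d}\big(\|g\|_2+(r/r')^mM_g(r')\big).
$$

*(ii) For some $r'\ge2r$ independent of $g$, we have $M_g(r)^2\le C\|g\|_2M_g(r')$.*

*(iii) If $g=\sum_{j=1}^Nc_je^{\langle q_j,\cdot\rangle}$ with $\|q_j\|\le2R$, then $M_g(r)\le e^{CN}\|g\|_2$.*

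*Proof.* (i) Let $P$ be the Taylor polynomial of $g$ of degree $m-1$. By Cauchy's estimates, both $M_{g-P}(r)$ and $\|g-P\|_{C^d}$ are at most $C(r/r')^mM_g(r')$.

By Markov's inequality, $|P|$ is at least half its maximum over $\mathcal X$ at all points of $\mathcal X$ within distance $cm^{-2}$ of a maximizer. These points have $\mu$-measure at least $cm^{-2d}$. Hence $\sup_{\mathcal X}|P|\le Cm^d\|P\|_2$, and $d$ further applications of Markov's inequality give $\|P\|_{C^d}\le Cm^{3d}\|P\|_2$. Finally, $|P(z)|\le e^{mV(z)}\sup_{\mathcal X}|P|$ by the definition of $V$. The triangle inequality gives (i).

(ii) Choose $D\ge2$ so that $Cm^{3d}\exp(m\max_{\|z\|\le r}V)\le D^m$ for all $m\ge1$, and set $r'=D^2r$. Then (i) gives
$$M_g(r)\le D^m\|g\|_2+D^{-m}M_g(r').$$
For $g\neq0$, take the least $m\ge1$ with $D^{2m}\ge M_g(r')/\|g\|_2$.

(iii) Take $r'$ from (ii). Apply the Turán–Nazarov inequality to $y\mapsto g(yz)$, for $\|z\|\le r'$ and $\theta=r/r'$. This gives $M_g(r')\le e^{CN}M_g(r)$. Substitute into (ii). ∎

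For arbitrary $G,G_*\in\mathcal G_k$ and $|t|,|t_*|\le1$, let $h=F_{G,t}-F_{G_*,t_*}$ and $\epsilon=\|h\|_2$. The function
$$
\Psi:=Z_GZ_{G_*}h=\iint(tp-t_*q)\,e^{\langle p+q,\cdot\rangle}dG(p)\,dG_*(q)
$$
is entire. It satisfies $M_\Psi(r')\le2Re^{2Rr'}$, $\|\Psi\|_2\le C\epsilon$ and $\|h\|_{C^d}\le C\|\Psi\|_{C^d}$. We apply the lemma to its coordinates.

Fix a small $\beta>0$ and take $r'=m=\lceil(\frac12+\beta)\ell_n\rceil$. Since $m\log m=(\frac12+\beta+o(1))\log n$, we have $(r/m)^mM_\Psi(m)\le n^{-1/2}$ for large $n$. Therefore
$$
\|h\|_{C^d}+\sup_{\|z\|\le r}e^{-mV(z)}\|\Psi(z)\|\le C\ell_n^{3d}(\epsilon+n^{-1/2}). \tag{9}
$$
If $k<\infty$, then $\Psi$ has at most $k^2$ terms. Apply (iii) at radius $2r$, and then (i) with $r'=2r$ and degree a large multiple of $k^2$. This gives
$$
\|h\|_{C^d}\le Ck^{6d}\epsilon. \tag{10}
$$
Thus, for every truth, (2) holds with
$$
A=C\min\{k,\ell_n\}^{6d}. \tag{11}
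$$

**Step 2 – The gate as a residue.** Let $z_0$ be a zero of $Z_{G_0}$ with $V(z_0)=\gamma$. The function $w\mapsto Z_{G_0}(wz_0)$ equals one at $w=0$ and vanishes at $w=1$. Choose a small circle $\Gamma$ about $1$ on which it does not vanish and on which $V(wz_0)\le\gamma+\beta$. Let $N\ge1$ count its zeros inside $\Gamma$, with multiplicity. Take $r$ large enough that $\|wz_0\|\le r$ on $\Gamma$.

There is $\rho_1>0$ such that $W_1(G,G_0)\le\rho_1$ implies $|Z_G-Z_{G_0}|\le|Z_{G_0}|/2$ on $\Gamma z_0$. Suppose that $G$ and $G_*$ both lie in this ball and that $|t|,|t_*|\ge|t_0|/2$. Rouché's theorem and the argument principle give
$$
N(t-t_*)=\frac1{2\pi i}\oint_\Gamma\langle h(wz_0),z_0\rangle\,dw,
\qquad\text{so}\qquad|t-t_*|\le C\sup_{w\in\Gamma}\|\Psi(wz_0)\|. \tag{12}
$$
Take $\beta$ small in terms of $\eta$. For large $n$, (9) and (12) yield
$$
|t-t_*|\le e^{(\gamma/2+\eta/2)\ell_n}(\epsilon+n^{-1/2}). \tag{13}
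$$

For finite $k$ we prove a second bound. Fix $x_0\in\mathcal X$, and set
$$\kappa=Z_G(x_0)/Z_{G_*}(x_0),\qquad g=Z_G-\kappa Z_{G_*},\qquad J=k^{6d}\epsilon+|t-t_*|.$$
We have $t\nabla(K_G-K_{G_*})=h-(t-t_*)\nabla K_{G_*}$. By (10) and integration along segments from $x_0$, it follows that $|K_G-K_{G_*}-\log\kappa|\le CJ$ on $\mathcal X$. Hence $|g|\le CJ$ on $\mathcal X$.

The function $g$ has at most $2k$ terms. By Lemma A.2(iii) and Cauchy's estimates, $g$ and $\nabla g$ are bounded by $e^{Ck}J$ on any fixed complex ball. The same is then true of
$$
\Psi=t\,(Z_{G_*}\nabla g-g\nabla Z_{G_*})+(t-t_*)Z_G\nabla Z_{G_*}.
$$
Now (12) and Lemma A.2(ii) give $|t-t_*|^2\le e^{Ck}\epsilon\,(k^{6d}\epsilon+|t-t_*|)$. Solving this quadratic inequality gives $|t-t_*|\le e^{Ck}\epsilon$. Together with (13),
$$
|t-t_*|\le\Lambda(\epsilon+n^{-1/2}),\qquad\Lambda=\min\{e^{Ck},\,e^{(\gamma/2+\eta/2)\ell_n}\}. \tag{14}
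$$

**Step 3 – Upper bounds.** As $(G_*,t_*)\to(G_0,t_0)$ and $\epsilon\to0$, every limit point of $(G,t)$ is one of the finitely many pairs $(G_0^{(s)},t_0/s)$, all with $s\ge1$. By compactness, there are $\rho_0,\epsilon_0,c_0>0$ with the following property. If the truth is within $\rho_0$ of $(G_0,\alpha_0)$ and $\epsilon\le\epsilon_0$, then either the hypotheses of Step 2 hold, or
$$
|t|^{1/2}\le|t_*|^{1/2}-c_0. \tag{15}
$$

Apply Proposition 4.1 with (11) and $\lambda=n^{-3/4}$, and intersect its event with $\{\xi^2\le c_0\lambda/2\}$. The total failure probability is at most
$$CA^4/n+CA^8/(n\lambda)^4\le CA^8/n.$$

On this event, (3) gives $\epsilon^2\le C\lambda\le\epsilon_0^2$ at the estimator, for large $n$. Alternative (15) would make the right side of (3) negative. Hence (14) applies. Both gates are bounded away from zero, so
$$
c\epsilon^2\le\xi^2+C\lambda\Lambda(\epsilon+n^{-1/2}).
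$$
For large $n$ we have $\lambda\Lambda\le n^{-1/2}\le\xi$, and so $\epsilon\le C\xi$. By (14),
$$
\mathbb E|\widehat t_n-t_*|\le CA\Lambda n^{-1/2}+CA^8/n .
$$
In view of (11), this proves (a) and the upper bound in (c).

**Step 4 – Imitating a change of gate.** Write $Z_0=Z_{G_0}$ and $K_0=K_{G_0}$. We extend the notation $Z_\nu$ to signed measures.

**Lemma A.3.** *Let $0<\gamma'<\gamma$. For all large $m$ there is a signed measure $\nu$, supported on at most $(2m+1)^d$ points of $\Theta$, with*
$$
\|\nu\|_{\rm TV}\le C^mm!,\qquad\|Z_\nu-Z_0K_0\|_{C^1}\le e^{-\gamma'm}.
$$

*Proof.* For $x_0\in\mathcal X$ and $\theta\in[0,1]$, the map $z\mapsto x_0+\theta(z-x_0)$ sends $\mathcal X$ into itself. Composing polynomials with it shows that $V(x_0+\theta(z-x_0))\le V(z)$. Thus the open set $\{V<\gamma\}$ is star-shaped. It contains no zero of $Z_0$, so $K_0$ extends holomorphically to it from $\mathcal X$.

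Fix $\gamma'<b<b'<\gamma$. The Bernstein–Walsh–Siciak theorem gives polynomials $P_m$, which we may take real, with $\sup_{\mathcal X}|P_m-Z_0K_0|\le Ce^{-b'm}$. Apply Markov's inequality to $P_{j+1}-P_j$ and sum over $j\ge m$ to obtain
$$\|P_m-Z_0K_0\|_{C^1}\le Ce^{-bm}.$$
Since $|P_m|\le Ce^{mV}$, Cauchy's estimates bound the coefficients of $P_m$ by $C^m$.

Take an equispaced product grid with $2m+1$ points per coordinate in a fixed cube inside $\Theta$, of side $a$. Let $I_q$ be the tensor Lagrange basis polynomial of the grid point $q$. In one variable, its denominator has modulus
$$(a/2m)^{2m}\,i!\,(2m-i)!\ge(a/2e)^{2m},$$
and the absolute coefficients of its numerator sum to at most $(1+R)^{2m}$. So the absolute coefficients of $I_q$ sum to at most $C^m$. Define
$$
\nu=\sum_q\,[P_m(\nabla)I_q](0)\,\delta_q .
$$
Only derivatives of order at most $m$ occur, so $\|\nu\|_{\rm TV}\le C^mm!$.

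Interpolation is exact for polynomials $Q$ of degree at most $2m$, so $\int Q\,d\nu=[P_m(\nabla)Q](0)$ for these $Q$. Hence the Taylor polynomial of $Z_\nu$ of degree $2m$ is $P_m$. Bounding the tail of the exponential series gives
$$
\|Z_\nu-P_m\|_{C^1}\le\|\nu\|_{\rm TV}\,C^m/(2m)!\le C^m/m!.
$$
The lemma follows for large $m$. ∎

**Step 5 – Lower bounds.** Fix $\beta\in(0,\frac12)$. Take $m\le(\frac12-\beta)\ell_n$ large enough for Lemma A.3, and set
$$\theta=e^{-\gamma'm},\qquad M=C^mm!\geq1,\qquad\delta=n^{-1/2}/\theta.$$
For large $n$,
$$
\delta M/\theta\le n^{-1/2}(Ce^{2\gamma'}m)^m\le n^{-1/2}(\log n)^m\le n^{-\beta}.
$$

Let $\nu=\nu^+-\nu^-$ be the Jordan decomposition. Let $G_\pm$ be the normalizations of $G_0+\delta\nu^\pm$, and set $t_-=t_0$ and $t_+=t_0/(1+\delta)$. Since $\delta M\le n^{-\beta}$, both pairs lie in the $\rho$-neighborhood for large $n$. Each has at most $L+|\operatorname{supp}\nu|$ atoms.

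Put $Z_\pm=Z_0+\delta Z_{\nu^\pm}$, so that $\|Z_\pm-Z_0\|_{C^1}\le C\delta M$. Normalization does not affect logarithmic derivatives. Uniformly on $\mathcal X$, we therefore have
$$
\nabla K_{G_+}-\nabla K_{G_-}=\delta\,\frac{Z_-}{Z_+}\nabla\Big(\frac{Z_\nu}{Z_-}\Big)=\delta\big(\nabla K_0+\mathcal O(\theta+\delta M)\big)
$$
and $\nabla K_{G_-}=\nabla K_0+\mathcal O(\delta M)$. As $\delta M\le\theta$, it follows that
$$
F_{G_+,t_+}-F_{G_-,t_-}=t_+\big(\nabla K_{G_+}-(1+\delta)\nabla K_{G_-}\big)=\mathcal O(\delta\theta)=\mathcal O(n^{-1/2}).
$$
The two-point bound gives
$$
\mathcal R_n(k,\rho)\ge c\,n^{-1/2}e^{\gamma'm}\qquad\text{whenever }k\ge L+|\operatorname{supp}\nu|. \tag{16}
$$

For (c), take $m=\lfloor(\frac12-\beta)\ell_n\rfloor$. Then $L+(2m+1)^d\le(\log n)^d$ for large $n$. Choosing $\beta$ small and $\gamma'$ close to $\gamma$ gives the claim.

For (b), let the line be $\mathbb Rv$, so that $Z_0(x)$ depends only on $\langle v,x\rangle$. Apply Lemma A.3 in dimension one, to the interval $\{\langle v,x\rangle:x\in\mathcal X\}$ and the prompt set $\{y:yv\in\Theta\}$. For some $\gamma'>0$, it gives a measure $\nu$ with at most $2m+1$ atoms. Use (16) with
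$$m=\lfloor\min\{(k-L-1)/2,\ \ell_n/4\}\rfloor.$$
If this $m$ is too small for the lemma and $n$ is large, then $k$ is bounded by a constant. In that case the pairs $(G_0,t_0)$ and $(G_0,t_0/(1+n^{-1/2}))$ give $\mathcal R_n(k,\rho)\ge cn^{-1/2}$, which suffices. ∎

### A.3. Proof of Theorem 4.4

(a) Apply Theorem 4.2(b) on $\sigma(\Theta)$. It remains to show that $\mathcal D(G,G_*)\le C\Delta$, where $\Delta=\mathcal D_+(\sigma_\#G,\sigma_\#G_*)$.

Let $\mathcal C_j$ be the cell of the true prompt $p_j$, and let $\mathcal C_j'$ be the preimage under $\sigma$ of the cell of $\sigma(p_j)$. Both contain a fixed relative neighborhood $N_j$ of $p_j$. Outside $\bigcup_jN_j$, all distances $\|\sigma(p)-\sigma(p_j)\|$ are bounded below. That region therefore has $G$-mass at most $C\Delta$.

Consequently, replacing $\mathcal C_j'$ by $\mathcal C_j$ changes each term of $\Delta$ by at most $C\Delta$. The inequality $\|p-p_j\|\le C\|\sigma(p)-\sigma(p_j)\|$ then bounds every term of $\mathcal D(G,G_*)$.

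(b) Let $H$ be supported on the sphere of radius $r_0$. Then $\operatorname{tr}\nabla^2Z_H=r_0^2Z_H$, that is,
$$
\operatorname{tr}\nabla^2K_H+\|\nabla K_H\|^2=r_0^2 .
$$
Fix a smooth probability density $\varphi$ supported in the interior of $\mathcal X$. Define the seminorms
$$a(F)=\Big|\int\langle F,\nabla\varphi\rangle\,dx\Big|,\qquad b(F)=\Big(\int\|F\|^2\varphi\,dx\Big)^{1/2}.$$
Both are at most $C\|F\|_2$. For $F=F_{H,t}$, integration by parts and convexity of $K_H$ give $r_0^2t^2=|t|\,a(F)+b(F)^2$. Therefore
$$
|t|=\frac{a(F)+\sqrt{a(F)^2+4r_0^2b(F)^2}}{2r_0^2},
$$
which also holds for $t=0$. Thus $|t|$ is a Lipschitz function of $F\in L^2(\mu)$.

Step 1 of Appendix A.2 holds for any compact prompt set. Proposition 4.1 with (11) and $\lambda=0$ therefore bounds the risk by $CAn^{-1/2}+CA^4/n\le CAn^{-1/2}$. ∎

### A.4. Proof of Proposition 3.1

(a) If the functions agree $\mu$-a.e., analyticity and $K_G(0)=K_{G_*}(0)=0$ give $tK_G=t_*K_{G_*}$ on $\mathbb R^d$. Hessians at the origin give $t\operatorname{Cov}(G)=t_*\operatorname{Cov}(G_*)\ne0$. Hence $s=t_*/t$ is positive and $G=G_*^{(s)}$. The converse is immediate.

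(b) Choose $v$ separating the atoms, and let $\psi(w)=Z_{G_*}(wv)$ have a zero of order $N$. For $s\in\mathcal S_\infty(G_*)$, the entire function $\psi_s(w)=Z_{G_*^{(s)}}(wv)$ satisfies $\psi_s'/\psi_s=s\psi'/\psi$. Comparing residues shows that $sN$ is a positive integer. Also $s\operatorname{tr}\operatorname{Cov}(G_*)\le R^2$, so there are finitely many such $s$.

The $N$-fold convolution of $G_*^{(s)}$ equals the $sN$-fold convolution of $G_*$, which has finite support. This support contains $Np$ for every $p\in\operatorname{supp}G_*^{(s)}$, so $G_*^{(s)}$ has finite support. It is not a point mass because its covariance is nonzero.

(c) Write $G_*=\sum_j\pi_j\delta_{p_j}$. For generic $v$, the numbers $a_j=\langle v,p_j\rangle$ are distinct and none is the midpoint of two others. Order them increasingly and put $\kappa=a_2-a_1$. Let
$$u(w)=\sum_{j\ge2}(\pi_j/\pi_1)e^{(a_j-a_1)w}.$$
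As $w\to-\infty$ along the real axis,
$$
\pi_1^{-s}e^{-sa_1w}\psi_s(w)=(1+u)^s=1+su+\binom s2\Big(\frac{\pi_2}{\pi_1}\Big)^2e^{2\kappa w}+o(e^{2\kappa w}).
$$
By (b), the left side is a finite exponential sum with positive coefficients. The sum $u$ has no term with exponent $2\kappa$. Comparing coefficients gives $\binom s2\ge0$, so $s\ge1$.

(d) For almost all prompts, their first coordinates $a_j$ are linearly independent over $\mathbb Q$. Fix such prompts and the unnormalized biases $b_2,\dots,b_L$. The function $\sum_je^{b_j+a_jw}$ has a multiple zero only if $-e^{b_1}$ is a critical value of the nonconstant entire function $\sum_{j\ge2}e^{b_j+(a_j-a_1)w}$. There are countably many critical values.

Hence, for almost all parameters, we may take $N=1$ in (b), and every $s$ is an integer. By rational independence, the $m$-fold convolution of $G_*$ has exactly $\binom{L+m-1}{m}$ atoms. ∎

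### A.5. Proof of Proposition 4.1

Let $\mathbb H$ be the $L^2$ Sobolev space of order $d$ on the interior of $\mathcal X$. Since $d>d/2$, it embeds continuously in $C(\mathcal X)$. Evaluation at $x\in\mathcal X$ is therefore represented by an element $e_x\in\mathbb H$ of uniformly bounded norm. With $U_i=\bar B^\top X_i$, define
$$
\xi_1=\Big\|\frac1n\sum_i(e_{U_i}-\mathbb Ee_{U_i})\Big\|_{\mathbb H},\qquad\xi_2=\Big\|\frac1n\sum_ie_{U_i}\otimes\varepsilon_i\Big\|_{\mathbb H^{d'}} .
$$
Independence gives $\mathbb E\xi_1^2\le C/n$. Given the inputs, $\xi_2$ is the norm of a centered Gaussian vector with second moment at most $C/n$. Hence $\mathbb E\xi_2^8\le C/n^4$.

Let $h=F_{\widehat G_n,\widehat t_n}-F_{G_*,t_*}$ and $\epsilon=\|h\|_2$. Comparing (1) at the estimator and at the truth gives
$$
\frac1n\sum_i\|\bar Ch(U_i)\|^2\le\frac2n\sum_i\langle\varepsilon_i,\bar Ch(U_i)\rangle+\lambda\big(|\widehat t_n|^{1/2}-|t_*|^{1/2}\big).
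$$
The function $\|\bar Ch\|^2$ has $\mathbb H$-norm at most $C\|h\|_{C^d}^2$. By (2) and the injectivity of $\bar C$, the left side is at least
$$c_1\epsilon^2-C_1A^2\xi_1(\epsilon^2+1/n).$$
The noise term is at most
$$
CA\xi_2(\epsilon+n^{-1/2})\le c_1\epsilon^2/4+C(A\xi_2+n^{-1/2})^2 .
$$
By Chebyshev's inequality, $C_1A^2\xi_1\le c_1/2$ with probability at least $1-CA^4/n$. On this event, (3) holds with $c=c_1/4$ and $\xi=C(A\xi_2+n^{-1/2})$, for a sufficiently large $C\ge1$. ∎
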